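# Isoperimetric bounds for osmotic swelling in a cell-by-cell poroelasticity model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the shape of a cell limits its osmotic water uptake in the cell-by-cell poroelasticity model of Causemann and Kuchta. The cell lies in an unbounded extracellular space and the osmotic load is uniform. Uptake is measured over one implicit time step of arbitrary length, or equivalently as an exponential time average. We prove an explicit lower bound in terms of volume and membrane area, valid for all Lipschitz geometries and all material parameters.

When the two compartments have the same shear modulus, the bound says that a cell takes up at least as much water as the ball of equal volume whose permeability is multiplied by the sphericity of the cell. In this case we also show that the ball is not the minimizer. Cells wrapped in their own membrane approach the bound when the area is an odd multiple of that of the ball, and come within a factor 4/3 of it for every other area. Among convex cells, again for equal shear moduli, the disc is the unique minimizer in two dimensions. The ball is the unique convex minimizer in three dimensions when a dimensionless membrane permeability is at most 1/6, which covers the range reported for brain tissue.

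## 1. Introduction

Brain cells swell when neural activity changes their osmotic balance. The water that enters has to flow through the extracellular space, cross the membrane and spread in the cytoplasm, and it deforms both compartments as it does so. Each of these steps depends on the shape of the cell.

Causemann and Kuchta [9] describe the process by two Biot media coupled through a permeable membrane. Their motivation is to understand how cell shape affects function, and they develop parameter-robust solvers that compute the swelling of a given reconstructed geometry. We address the complementary question of what holds for all geometries. How little water can a cell of given volume take up, and which shapes take up the least?

### 1.1. Governing equations

Let $d\ge2$. The intracellular space $\Omega_i\subset\mathbb R^d$ is a nonempty bounded open set with Lipschitz boundary $\Gamma$. We call it a cell, although it may have several components. The extracellular space is $\Omega_e=\mathbb R^d\setminus\overline{\Omega_i}$. The normal $\mathbf n$ points into $\Omega_e$, and $[\![q]\!]=q_i-q_e$ on $\Gamma$.

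The Lamé parameters $\mu,\lambda>0$, the Biot–Willis coefficient $\alpha>0$, the storage coefficient $c_0\ge0$ and the conductivity $\kappa>0$ are constant in each compartment. We denote their values by $\mu_k,\lambda_k,\dots$ for $k\in\{i,e\}$. The displacement $\mathbf d$ and the fluid pressure $p$ satisfy

$$
\begin{aligned}
-\operatorname{div}\big(2\mu\,\epsilon(\mathbf d)+\lambda\operatorname{div}\mathbf d\,\mathbf I-\alpha p\,\mathbf I\big)&=0&&\text{in }\Omega_i\cup\Omega_e,\\
\partial_t(c_0p+\alpha\operatorname{div}\mathbf d)-\operatorname{div}(\kappa\nabla p)&=0&&\text{in }\Omega_i\cup\Omega_e,\\
-\kappa\nabla p\cdot\mathbf n&=L_p([\![p]\!]+p_{\rm osm})&&\text{on }\Gamma .
\end{aligned}\tag{1.1}
$$

Here $L_p>0$ is the membrane permeability. Displacement, total traction and normal flux are continuous across $\Gamma$. The system starts from rest, and $p_{\rm osm}$ is constant. By linearity we take $p_{\rm osm}=-1$, so that the cell swells.

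As in [9], we mainly consider one backward Euler step of length $\tau>0$. The *water uptake* is

$$W(\Omega_i)=\int_{\Omega_i}(c_0p+\alpha\operatorname{div}\mathbf d).$$

It equals the average of the time-continuous uptake with weight $\tau^{-1}e^{-t/\tau}$ (Proposition 6.1).

Shape inequalities are well developed when only one compartment conducts, so that the membrane law becomes a Robin condition. The ball is then extremal for the first eigenvalue [4, 11] and for the torsional rigidity [6]. There are also quantitative versions [5], Talenti-type comparisons [3], including recent pointwise results in higher dimensions [22, 23], and results on thermal insulation [7]. In these problems the potential on one side of the interface is prescribed.

Two conducting phases in perfect contact have been studied by shape derivatives [10]. For imperfect contact there are variational bounds on effective conductivities [18, 21]. We are not aware of a global isoperimetric inequality in which both compartments and the membrane resist the flow, even for the scalar equation.

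To state the results, let $V=|\Omega_i|$. Let $B$ be the ball of volume $V$ centred at the origin, with radius $R$ and surface area $A$. The *sphericity* of the cell is $\Psi=A/|\Gamma|\le1$. In Section 2 we define

$$W_B(L)=\Big(Z_i+Z_e+\frac1{\tau LA}\Big)^{-1},\tag{1.2}$$

where $Z_i$ and $Z_e$ are explicit and independent of the shape. If $\mu_i=\mu_e$, which is the case analysed in [9], then $W_B(L)$ is the uptake of $B$ with permeability $L$. We prove the following.

1. For every cell and all parameters, $W(\Omega_i)\ge W_B(\Psi L_p)$, with a remainder quadratic in the asymmetry of the cell (Theorem 3.3).
2. For $\mu_i=\mu_e$, this bound is optimal when $1/\Psi$ is an odd integer, and optimal up to a factor $4/3$ for every $\Psi$. In particular, the infimum of $W$ at fixed volume is zero (Theorem 4.1).
3. For $\mu_i=\mu_e$, the ball is the unique minimizer among convex cells if $d=2$, or if $d=3$ and $L_pR/\kappa_e\le1/6$. For convex cells in three dimensions, $W(\Omega_i)\ge W_B(8L_p/9)$ holds for all parameters (Theorem 5.4).

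Two ingredients are classical. The displacement is eliminated by the argument of Hill [16] and Hashin and Shtrikman [15]. A radial profile is transplanted onto level sets, as in the method of Bossel and Daners. The new step is Lemma 3.2. It joins two separate rearrangements, one in each compartment, across a membrane on which neither pressure is known.

Section 2 derives a minimum principle for $W$. Section 3 proves the general bound and Section 4 its sharpness. Section 5 treats convex cells, and Section 6 discusses the time-continuous problem and the physiological parameter range.

## 2. Energy formulation of the swelling problem

### 2.1. Elimination of the displacement

Let $Q=H^1(\Omega_i)\times H^1(\Omega_e)$. Let $\mathcal V$ be the space of vector fields on $\mathbb R^d$ with square integrable gradient, modulo constants. Set

$$
a(\mathbf d,\mathbf v)=(2\mu\epsilon(\mathbf d),\epsilon(\mathbf v))+(\lambda\operatorname{div}\mathbf d,\operatorname{div}\mathbf v),\qquad
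D(p,q)=(\kappa\nabla p,\nabla q)+L_p([\![p]\!],[\![q]\!])_\Gamma .
$$

The backward Euler step for (1.1) is to find $(\mathbf d,p)\in\mathcal V\times Q$ such that

$$
\begin{aligned}
a(\mathbf d,\mathbf v)&=(\alpha p,\operatorname{div}\mathbf v)&&\forall\mathbf v\in\mathcal V,\\
(c_0p+\alpha\operatorname{div}\mathbf d,q)+\tau D(p,q)&=\tau L_p(1,[\![q]\!])_\Gamma&&\forall q\in Q.
\end{aligned}\tag{2.1}
$$

With $\mu_*=\max(\mu_i,\mu_e)$, define

$$
M_k=\lambda_k+\frac{2\mu_k}{d}+2\mu_*\Big(1-\frac1d\Big),\qquad s_k=c_{0,k}+\frac{\alpha_k^2}{M_k}>0 .
$$

For $u\in Q$, let $\mathcal E(u)=\mathcal E_i(u)+\mathcal E_e(u)+\tau L_p\int_\Gamma[\![u]\!]^2$, where

$$
\mathcal E_i(u)=\int_{\Omega_i}s_i(1-u)^2+\tau\kappa_i|\nabla u|^2,\qquad
\mathcal E_e(u)=\int_{\Omega_e}s_eu^2+\tau\kappa_e|\nabla u|^2 .
$$

**Lemma 2.1 (Minimum principle).** *Problem (2.1) has a unique solution, and $W(\Omega_i)\ge\min_Q\mathcal E$. Equality holds if $\mu_i=\mu_e$. The minimizer of $\mathcal E$ takes values in $[0,1]$.*

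*Proof.* Plancherel's theorem gives

$$\|\epsilon(\mathbf v)\|^2=\|\operatorname{div}\mathbf v\|^2+\|\operatorname{skw}\nabla\mathbf v\|^2\qquad\forall\mathbf v\in\mathcal V.\tag{2.2}$$

Hence $a$ is coercive, and the first equation of (2.1) determines $\mathbf d$ from any $p\in L^2(\mathbb R^d)$. The operator $Sp=c_0p+\alpha\operatorname{div}\mathbf d$ is bounded and self-adjoint on $L^2$, and

$$(Sp,p)=(c_0p,p)+\max_{\mathbf v\in\mathcal V}\big\{2(\alpha p,\operatorname{div}\mathbf v)-a(\mathbf v,\mathbf v)\big\}.$$

Split $\epsilon(\mathbf v)$ into its trace and its deviatoric part, replace $\mu$ by $\mu_*$ in the deviatoric term, and use (2.2). This gives

$$a(\mathbf v,\mathbf v)\le(M\operatorname{div}\mathbf v,\operatorname{div}\mathbf v)+2\mu_*\|\operatorname{skw}\nabla\mathbf v\|^2,$$

with equality if $\mu_i=\mu_e$. By the Fourier transform, there is a curl-free $\mathbf v\in\mathcal V$ with $\operatorname{div}\mathbf v=\alpha p/M$. Therefore $(Sp,p)\ge(sp,p)$, and $S=s$ if $\mu_i=\mu_e$. Unique solvability follows from the Lax–Milgram lemma.

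Let $\chi$ be the indicator function of $\Omega_i$ and put $u=\chi-p$. The second equation of (2.1) becomes $(S(\chi-u),q)=\tau D(u,q)$. Thus $u$ minimizes $(S(\chi-u),\chi-u)+\tau D(u,u)$ over $Q$. Taking $q=u$ shows that the minimum is $(Sp,\chi)=W(\Omega_i)$. Replacing $S$ by $s$ in this functional gives $\mathcal E$, which proves the comparison.

Finally, $\mathcal E$ is strictly convex and does not increase under truncation to $[0,1]$. ∎

For $\mu_i=\mu_e$ the proof shows that $\operatorname{div}\mathbf d=\alpha p/M$. The volume change of the cell is then $\alpha_iW/(M_is_i)$, so our results apply to it as well.

### 2.2. The spherical cell

Let $y_i$ and $y_e$ be the positive radial solutions of $s_ky_k=\tau\kappa_k\Delta y_k$ inside and outside $B$. We take $y_i$ regular at the origin and $y_e$ decaying, and normalize both by $\tau\kappa_kA|\nabla y_k|=1$ on $\partial B$. Then $y_i$ increases and $y_e$ decreases with the radius. We set

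$$Z_k=y_k|_{\partial B}=\max y_k .$$

For $d=3$, with $\ell_k=(\tau\kappa_k/s_k)^{1/2}$, this gives

$$
\frac1{Z_i}=\tau\kappa_iA\Big(\frac{\coth(R/\ell_i)}{\ell_i}-\frac1R\Big),\qquad
\frac1{Z_e}=\tau\kappa_eA\Big(\frac1{\ell_e}+\frac1R\Big).\tag{2.3}
$$

For $L>0$ and $w=W_B(L)$, the function

$$u_i=1-wy_i,\qquad u_e=wy_e\tag{2.4}$$

has the jump $1-w(Z_i+Z_e)=w/(\tau LA)$. It therefore solves the Euler–Lagrange equations of $\mathcal E$ for the ball with permeability $L$, and its energy is $w$. This justifies the interpretation of (1.2).

In the level set arguments we regard radial functions as functions of the enclosed volume $m$. Let $I(m)=A(m/V)^{1-1/d}$ be the area of a sphere enclosing volume $m$. Let $j(m)=\tau\kappa_k|\nabla y_k|$ be the flux density on that sphere, and $J(m)=I(m)j(m)$ the total flux. By the divergence theorem,

$$J(m)=\int_0^ms_iy_i\quad(m\le V),\qquad J(m)=1-\int_V^ms_ey_e\quad(m\ge V).$$

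In particular, $J$ is convex on $[0,V]$, with $J(0)=0$ and $J(V)=1$. Hence

$$0\le J(m)\le\min(m/V,1),\qquad j(m)\le j(V)=1/A.\tag{2.5}$$

Testing the equation for $y_k$ with $y_k$ gives

$$
Z_i=\int_0^V\Big(s_iy_i^2+\frac{j^2}{\tau\kappa_i}\Big)dm,\qquad
Z_e=\int_V^\infty\Big(s_ey_e^2+\frac{j^2}{\tau\kappa_e}\Big)dm.\tag{2.6}
$$

**Example 2.2 (The compartment formula).** Let $\mu_i=\mu_e$. Minimizing $\mathcal E$ over multiples of $\chi$ gives

$$W(\Omega_i)\le\Big(\frac1{s_iV}+\frac1{\tau L_p|\Gamma|}\Big)^{-1}.$$

The right-hand side is the uptake of a well-mixed cell in a bath. It grows with the area, which suggests that the ball takes up the least water.

This suggestion is wrong. If the ball is closely surrounded by a very thin shell of cell material, water has to cross three membranes in series. The area triples, but the uptake drops to $W_B(L_p/3)$ in the limit (Theorem 4.1). A general lower bound must therefore allow additional membrane to act as a resistance.

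## 3. A lower bound for cells of arbitrary shape

We first recall the geometric tools. We then estimate each compartment separately and couple the two estimates.

### 3.1. Sets of finite perimeter

For a set $U$ with $0<|U|<\infty$, the Fraenkel asymmetry is $\operatorname{As}(U)=\min|U\triangle B'|/|U|$, where $B'$ ranges over balls of volume $|U|$. The quantitative isoperimetric inequality [14] states that

$$\operatorname{Per}(U)\ge I(|U|)\big(1+c_d\operatorname{As}(U)^2\big),\qquad c_d>0.\tag{3.1}$$

Suppose that $U_k\subset\Omega_k$ have finite measure and finite relative perimeter, with traces $\Sigma_k\subset\Gamma$. The gluing formula for functions of bounded variation [12] gives

$$\operatorname{Per}(U_i\cup U_e)=\operatorname{Per}(U_i;\Omega_i)+\operatorname{Per}(U_e;\Omega_e)+|\Sigma_i\triangle\Sigma_e|.\tag{3.2}$$

Fix $u\in Q$ with $0\le u\le1$. For a level $t\in(0,1)$, put

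$$
m_k(t)=|\{u_k>t\}|,\qquad P_k(t)=\operatorname{Per}(\{u_k>t\};\Omega_k),\qquad\Sigma_k(t)=\{x\in\Gamma:u_k(x)>t\},
$$

and $X(t)=|\Sigma_i(t)\triangle\Sigma_e(t)|$. These quantities are finite for almost every $t$.

The trace of $u_k$ is its approximate limit at almost every point of $\Gamma$. Thus $\Sigma_k(t)$ is the trace of $\{u_k>t\}$ for almost every $t$. Writing $U_t=\{u>t\}\subset\mathbb R^d$, we obtain

$$\operatorname{Per}(U_t)=P_i+P_e+X,\qquad\int_0^1X\,dt=\int_\Gamma|[\![u]\!]|.\tag{3.3}$$

### 3.2. Level set estimates

Define

$$
F_i=J(m_i)-j(m_i)P_i,\qquad F_e=J(V+m_e)-j(V+m_e)P_e,\qquad G_k=1-\int_0^1F_k\,dt .
$$

By (2.5), $F_k\le1$. Let $u_k^*$ denote the decreasing rearrangement of $u_k$.

**Lemma 3.1 (One compartment).** *For every $w>0$ and $k\in\{i,e\}$,*

$$2wG_k+\Delta_k\le\mathcal E_k(u)+w^2Z_k,$$

*where*

$$
\Delta_i=\int_0^Vs_i(1-u_i^*-wy_i)^2\,dm,\qquad
\Delta_e=\int_0^\infty s_e\big(u_e^*(m)-wy_e(V+m)\big)^2dm .
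$$

*Proof.* Fubini's theorem and the coarea formula give

$$
\begin{aligned}
G_i&=\int_0^Vs_iy_i(1-u_i^*)\,dm+\int_{\Omega_i}j(m_i(u))\,|\nabla u|,\\
G_e&=\int_0^\infty s_ey_e(V+m)\,u_e^*(m)\,dm+\int_{\{u_e>0\}}j(V+m_e(u))\,|\nabla u| .
\end{aligned}\tag{3.4}
$$

Let $\mathcal N$ consist of $0$ and the countably many values that $u_k$ takes on a set of positive measure. Then $\nabla u_k=0$ almost everywhere on $\{u_k\in\mathcal N\}$. Moreover, $m_k(u_k^*(m))=m$ whenever $u_k^*(m)\notin\mathcal N$. By equimeasurability,

$$
\int_{\{\nabla u_i\ne0\}}j(m_i(u))^2\le\int_0^Vj^2\,dm,\qquad
\int_{\{\nabla u_e\ne0\}}j(V+m_e(u))^2\le\int_V^\infty j^2\,dm.\tag{3.5}
$$

Multiply (3.4) by $2w$. In the first integrals use the identity $2fg=f^2+g^2-(f-g)^2$, with $g=wy_k$. In the second integrals use

$$2wj|\nabla u|\le\tau\kappa_k|\nabla u|^2+\frac{w^2j^2}{\tau\kappa_k}\qquad\text{on }\{\nabla u\ne0\}.$$

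The claim follows from (3.5), (2.6) and equimeasurability. ∎

The two compartments have been rearranged independently, so their level sets need not match on $\Gamma$. The next lemma bounds the cost of the mismatch with a constant that does not involve the material parameters.

**Lemma 3.2 (Coupling across the membrane).** *For almost every $t\in(0,1)$,*

$$F_i+F_e\le1+\frac{X}{I(V+m_e)}\le1+\frac XA .$$

*Proof.* Since $F_k\le1$, we may assume that $F_i>0$ and $F_e>0$. Then $m_i>0$. Put $I_0=I(m_i+m_e)$ and $I_1=I(V+m_e)$. We have $I(m_i)\le I_0$ and

$$\frac{m_i}{V}\le\frac{m_i+m_e}{V+m_e}\le\Big(\frac{m_i+m_e}{V+m_e}\Big)^{1-1/d}=\frac{I_0}{I_1}.$$

Together with (2.5), this gives

$$
F_i\le\frac{m_i}V\Big(1-\frac{P_i}{I(m_i)}\Big)\le\frac{I_0}{I_1}\Big(1-\frac{P_i}{I_0}\Big),\qquad F_e\le1-\frac{P_e}{I_1}.
$$

Hence $F_i+F_e\le1+(I_0-P_i-P_e)/I_1$. By (3.1) and (3.3), $I_0-P_i-P_e\le X$. ∎

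### 3.3. The isoperimetric inequality

**Theorem 3.3 (Arbitrary cells).** *For every cell $\Omega_i\subset\mathbb R^d$, every $\tau>0$ and all material parameters,*

$$W(\Omega_i)\ge\big(1+c\operatorname{As}(\Omega_i)^2\big)\,W_B(\Psi L_p).\tag{3.6}$$

*The constant $c>0$ depends only on $d$, $V$, $\tau$ and the material parameters. In particular,*

$$\frac1{W(\Omega_i)}\le Z_i+Z_e+\frac{|\Gamma|}{\tau L_pA^2}.\tag{3.7}$$

*If $\mu_i=\mu_e$, equality holds in (3.7) exactly for balls.*

*Proof.* Let $u$ minimize $\mathcal E$ and put $w=W_B(\Psi L_p)$. By (3.3) and Young's inequality,

$$\frac{2w}A\int_0^1X\,dt\le\tau L_p\int_\Gamma[\![u]\!]^2+\frac{w^2|\Gamma|}{\tau L_pA^2}.$$

Add the two inequalities of Lemma 3.1. The terms containing $w^2$ sum to $w$. The function

$$\sigma=1+X/A-F_i-F_e$$

is nonnegative by Lemma 3.2, and $G_i+G_e+A^{-1}\int_0^1X\,dt=1+\int_0^1\sigma\,dt$. With Lemma 2.1 we obtain

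$$W(\Omega_i)\ge\mathcal E(u)\ge w+2w\int_0^1\sigma\,dt+\Delta_i+\Delta_e.\tag{3.8}$$

This proves (3.7).

We turn to the remainder. Below, $C$ denotes constants with the same dependence as $c$. Let

$$\nu(t)=|U_t\triangle\Omega_i|/V=(V-m_i+m_e)/V.$$

By (2.5) and (3.3),

$$\sigma\ge\min\{j(m_i),j(V+m_e)\}\operatorname{Per}(U_t)-1 .$$

Suppose that $\nu\le1/2$. The functions $j$ and $I$ are Lipschitz on $[V/2,3V/2]$, and $j(V)I(V)=1$. Thus (3.1) gives $\sigma\ge c_d\operatorname{As}(U_t)^2-C\nu$. The triangle inequality gives $\operatorname{As}(\Omega_i)\le\frac32\operatorname{As}(U_t)+2\nu$. Consequently,

$$\operatorname{As}(\Omega_i)^2\le C\big(\sigma(t)+\nu(t)\big).\tag{3.9}$$

This also holds when $\nu>1/2$, because $\operatorname{As}\le2$.

The interval $(wZ_e,1-wZ_i)$ has length at least $\delta_0=1-W_B(L_p)(Z_i+Z_e)>0$. Let $t$ lie in its middle third. Since $y_k\le Z_k$,

$$1-u_i^*-wy_i\ge\delta_0/3\ \text{ on }\{u_i^*\le t\},\qquad u_e^*-wy_e(V+\cdot)\ge\delta_0/3\ \text{ on }\{u_e^*>t\}.$$

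These sets have measures $V-m_i$ and $m_e$, so $\nu(t)\le C(\Delta_i+\Delta_e)$. Averaging (3.9) over the middle third gives

$$\operatorname{As}(\Omega_i)^2\le C\Big(\int_0^1\sigma\,dt+\Delta_i+\Delta_e\Big).$$

Because $w\le1/(Z_i+Z_e)$, this and (3.8) imply (3.6).

Equality in (3.7) now forces $\operatorname{As}(\Omega_i)=0$, so the Lipschitz set $\Omega_i$ is a ball. For $\mu_i=\mu_e$ the converse follows from (2.4). ∎

**Remark 3.4 (A two-sided trace inequality).** Optimizing $w$ in Lemma 3.1, and then using Lemma 3.2 and truncation, gives

$$1\le\sqrt{Z_i\mathcal E_i(u)}+\sqrt{Z_e\mathcal E_e(u)}+\frac1A\int_\Gamma|[\![u]\!]|\qquad\forall u\in Q.$$

The constants do not depend on the shape, and equality holds for (2.4). For $u\in H^1(\mathbb R^d)$ the last term vanishes. Hence, for two scalar phases in perfect contact, the ball minimizes the energy at every contrast in conductivity and storage.

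**Remark 3.5 (Bounded samples).** The lower bounds of this paper also hold when $\overline{\Omega_i}$ lies in a bounded Lipschitz domain whose boundary is drained and traction free. Indeed, pressures extend by zero to elements of $Q$, and restricting the trial displacement in Lemma 2.1 lowers its elastic energy. Thus $W\ge\min_Q\mathcal E$ still holds. We make no claim for clamped or sealed boundaries.

## 4. Sharpness of the bound

Let $\psi:[1,\infty)\to(0,1]$ be the piecewise linear function with $\psi(N)=1/N$ at the odd integers. Write $\xi=N+2f$ with $N$ odd and $0\le f<1$. Then

$$
\psi(\xi)=\frac{1-f}N+\frac f{N+2},\qquad
\xi\psi(\xi)=\frac{(N+2f)(N+2-2f)}{N(N+2)}\le\frac{(N+1)^2}{N(N+2)}\le\frac43.\tag{4.1}
$$

**Theorem 4.1 (Wrapped cells).** *Let $\mu_i=\mu_e$ and $\xi\ge1$. There are connected cells $\Omega_i^n$ of volume $V$, with connected extracellular space and $|\Gamma^n|\to\xi A$, such that*

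$$
W_B(L_p/\xi)\le\liminf_nW(\Omega_i^n)\le\limsup_nW(\Omega_i^n)\le W_B(\psi(\xi)L_p)\le\tfrac43W_B(L_p/\xi).
$$

*If $\xi$ is an odd integer, then $W(\Omega_i^n)\to W_B(L_p/\xi)$.*

*Proof.* The first inequality is Theorem 3.3, and the last follows from (4.1) and (1.2). It remains to construct the cells and to bound the upper limit. By a diagonal argument we may assume $0<f<1$.

Let $\omega$ be an open cap of the unit sphere with relative area $f$ and centre $e_0$. For small $\varepsilon>0$ define the layers

$$\Lambda_l=\{R+(l-1)\varepsilon<|x|<R+l\varepsilon\},\qquad l=1,\dots,N+1.$$

Assign to the cell the ball $B$, the layers with even $l<N$, and the part of $\Lambda_{N+1}$ over $\omega$.

Next choose disjoint closed caps $\omega_1,\dots,\omega_N\subset\omega$ within distance $\varepsilon$ of $e_0$. For each $l\le N$, exchange the two phases in the part of $\Lambda_l$ over $\omega_l$. Each exchange joins the two regions adjacent to $\Lambda_l$ by a neck and leaves the rest of $\Lambda_l$ connected. The resulting cell is Lipschitz, and both it and its complement are connected. As $\varepsilon\to0$, its volume tends to $V$ and its area to $(N+2f)A$.

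We now build a trial function. Put $L=\psi(\xi)L_p$, $w=W_B(L)$ and $\delta=w/(\tau LA)$. Let $\theta$ be a Lipschitz function on the unit sphere with values in $[0,1]$, compact support in $\omega$ and mean value $\bar\theta$. Define $u_0=1-wy_i$ in $B$, and

$$u_0=1-wZ_i-\delta\Big(\theta\,\frac{l}{N+2}+(1-\theta)\frac{\min(l,N)}N\Big)\qquad\text{in }\Lambda_l .$$

Outside the layers, let $u_0$ be $wy_e$ evaluated at radius $|x|-(N+1)\varepsilon$. Then $0\le u_0\le1$.

Across each of the first $N$ spheres, $u_0$ jumps by $\delta\big(\theta/(N+2)+(1-\theta)/N\big)$. Across each of the last two it jumps by $\delta\theta/(N+2)$, which vanishes outside $\omega$. By convexity in $\theta$, the sum of the squared jumps along a ray is at most

$$\delta^2\Big(\frac\theta{N+2}+\frac{1-\theta}N\Big).$$

For fixed $\theta$, the bulk energy in the layers is $O(\varepsilon)$.

To accommodate the necks, we use that points have zero $H^1$ capacity for $d\ge2$. Given $\eta>0$, choose a Lipschitz function $0\le\zeta\le1$ that vanishes near $Re_0$ and satisfies $\|1-\zeta\|_{H^1}\le\eta$. For small $\varepsilon$, the function $\zeta u_0$ vanishes near all necks and therefore belongs to $Q$.

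The jumps of $\zeta u_0$ are no larger than those of $u_0$. Also, $|\nabla(\zeta u_0)|\le|\nabla u_0|+|\nabla\zeta|$ and $|\zeta u_0-u_0|\le1-\zeta$. Hence

$$
\limsup_{\varepsilon\to0}\mathcal E(\zeta u_0)\le w^2(Z_i+Z_e)+\tau L_pA\delta^2\Big(\frac{\bar\theta}{N+2}+\frac{1-\bar\theta}N\Big)+O(\eta).
$$

As $\eta\to0$ and $\bar\theta\to f$, the right-hand side tends to $w^2(Z_i+Z_e)+\tau LA\delta^2=w$. A dilation by a factor tending to one restores the volume $V$ and does not affect the limit. Lemma 2.1 and a diagonal choice complete the proof. ∎

Since $\psi(\xi)<1$ for $\xi>1$, any excess of membrane area suffices to take up less water than the ball. Letting $\xi\to\infty$ shows that the infimum at fixed volume is zero. For odd $\xi$, no use of the available membrane insulates the cell better than tight concentric wrapping, the arrangement familiar from myelin.

## 5. Optimality of the ball among convex cells

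Wrapping hides membrane from the extracellular space. We now give bounds that improve when the membrane is accessible.

### 5.1. Bounds in terms of the Cheeger constant

Define the Cheeger constant $h$ and the area $H$ by

$$h=\inf_{U\subset\Omega_i,\ |U|>0}\frac{\operatorname{Per}(U)}{|U|},\qquad H=hV .$$

The isoperimetric inequality and the choice $U=\Omega_i$ give $A\le H\le|\Gamma|$.

Let $\gamma$ be the largest number in $[0,1]$ such that $\operatorname{Per}(U;\Omega_e)\ge\gamma|\Sigma|$ for every $U\subset\Omega_e$ of finite measure and perimeter with trace $\Sigma$. Intersection with a convex set does not increase the perimeter of a set of finite measure [19]. For a convex cell we thus have $\operatorname{Per}(\Omega_i\cup U)\ge|\Gamma|$, and (3.2) gives $\gamma=1$.

We keep the notation of Section 3 and write $b_k=|\Sigma_k(t)|$.

**Lemma 5.1.** *Let $\gamma>0$. For almost every $t\in(0,1)$,*

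$$F_i\le\min(1,b_i/H),\qquad F_e\le1-\gamma b_e/|\Gamma|.$$

*If $\gamma=1$, then also $F_i+F_e\le1+X/H$.*

*Proof.* The set $\{u_i>t\}$ has perimeter $P_i+b_i\ge\max\{I(m_i),hm_i\}$. If $F_i>0$, then (2.5) gives

$$F_i\le\frac{m_i}V\Big(1-\frac{P_i}{P_i+b_i}\Big)=\frac{m_ib_i}{V(P_i+b_i)}\le\frac{b_i}H .$$

Next put $I_1=I(V+m_e)$ and $\vartheta=b_e/|\Gamma|$. The isoperimetric inequality for $\Omega_i\cup\{u_e>t\}$ reads $I_1\le P_e+|\Gamma|-b_e$. Since $b_e\le P_e/\gamma$,

$$\vartheta I_1\le\vartheta P_e+(1-\vartheta)b_e\le P_e/\gamma .$$

Hence $F_e\le(1-P_e/I_1)_+\le1-\gamma\vartheta$.

Finally let $\gamma=1$. If $I_1\ge H$, the last claim follows from Lemma 3.2. If $F_e\le0$, it is trivial. In the remaining case $F_e\le1-P_e/I_1\le1-b_e/H$, so

$$F_i+F_e\le1+(b_i-b_e)/H\le1+X/H .\qquad∎$$

**Theorem 5.2 (Accessible membranes).** *For all material parameters and every cell with $\gamma>0$,*

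$$\frac1{W(\Omega_i)}\le Z_i+\rho^2Z_e+\frac1{\tau L_pH},\qquad\rho=\frac{|\Gamma|}{\gamma H}.\tag{5.1}$$

*If $\gamma=1$, then also*

$$\frac1{W(\Omega_i)}\le Z_i+Z_e+\frac{|\Gamma|}{\tau L_pH^2}.\tag{5.2}$$

*Proof.* For (5.2), repeat the proof of (3.8) with $X/H$ in place of $X/A$. Use the last claim of Lemma 5.1, and take $1/w$ to be the right-hand side of (5.2).

For (5.1), let $u$ minimize $\mathcal E$. Choose a set $\Sigma\subset\Gamma$ of area $H$ on which $u_i$ is largest, so that $|\Sigma\cap\Sigma_i(t)|=\min(H,b_i)$ for all $t$. Integrating the first two bounds of Lemma 5.1 gives

$$
1-G_i\le\frac1H\int_\Sigma u_i,\qquad
G_e\ge\frac\gamma{|\Gamma|}\int_\Gamma u_e\ge\frac1{\rho H}\int_\Sigma u_e .
$$

Therefore $1\le G_i+\rho G_e+H^{-1}\int_\Sigma[\![u]\!]$. Multiply by $2w$. Apply Lemma 3.1 with $w$ in the cell and with $\rho w$ outside it, and use Young's inequality on $\Sigma$. This yields

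$$2w\le\mathcal E(u)+w^2\Big(Z_i+\rho^2Z_e+\frac1{\tau L_pH}\Big).$$

Optimizing over $w$ and using Lemma 2.1 proves (5.1). ∎

### 5.2. Convex cells

We need to compare $H$ with $|\Gamma|$ and $A$. For $d=2$ the following inequality is due to Ftouhi [13].

**Lemma 5.3.** *Every convex cell in $\mathbb R^d$ satisfies $dH\ge|\Gamma|+(d-1)A$.*

*Proof.* We use three known facts.

- The infimum defining $h$ is attained by a convex set $E\subset\Omega_i$ of class $C^{1,1}$ [1].
- A convex $C^{1,1}$ set $E$ minimizes the ratio of perimeter to volume among its subsets if and only if the sum of its principal curvatures is at most $\operatorname{Per}(E)/|E|$ almost everywhere [2].
- A convex body whose principal curvatures are at most $1/r$ is the Minkowski sum of a compact convex set and a ball of radius $r$. This is Blaschke's rolling theorem [20]. It extends from smooth to $C^{1,1}$ bodies by mollifying the signed distance.

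Thus $\overline E=E_0+r\overline{B_1}$, where $r=1/h$, the set $E_0$ is compact and convex, and $B_1$ is the unit ball. Define $r_0\ge0$ by $|E_0|=|B_1|r_0^d$.

Steiner's formula gives $|E|=\sum_l\binom dlq_lr^l$, and $\operatorname{Per}(E)$ is the derivative of this polynomial in $r$. The quermassintegrals $q_l$ of $E_0$ satisfy $q_l\ge|B_1|r_0^{d-l}$, with equality for $l=0$ [20]. Since $|E|=r\operatorname{Per}(E)$,

$$
0=\sum_{l=0}^d(1-l)\binom dlq_lr^l\le|B_1|\big((r_0+r)^d-dr(r_0+r)^{d-1}\big).
$$

Hence $r_0\ge(d-1)r$.

Let $V_1(K)$ be the mixed volume of $d-1$ copies of $\overline{\Omega_i}$ and one copy of $K$. It is monotone and Minkowski additive in $K$. Moreover, $V_1(\overline{B_1})=|\Gamma|/d$, and Minkowski's inequality gives $V_1(K)\ge V^{1-1/d}|K|^{1/d}$ [20]. Therefore

$$V\ge V_1(\overline E)\ge V\frac{r_0}R+\frac{r|\Gamma|}d\ge\frac rd\big((d-1)A+|\Gamma|\big),$$

where we used $V/R=A/d$. Since $V/r=H$, this is the claim. ∎

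**Theorem 5.4 (Convex cells).** *Let $\Omega_i$ be a convex cell that is not a ball. Then $W(\Omega_i)>W_B(L_p)$ in each of the following cases:*

1. *$d=2$;*
2. *$d=3$ and $L_pR/\kappa_e\le1/6$.*

*For $\mu_i=\mu_e$, balls are therefore the only minimizers of $W$ among convex cells of volume $V$ in these cases. For $d=3$ and arbitrary parameters, every convex cell satisfies $W(\Omega_i)\ge W_B(8L_p/9)$.*

*Proof.* Put $x=A/H\in(0,1]$. Since $\gamma=1$, we have $\rho=|\Gamma|/H$, and Lemma 5.3 gives

$$\rho\le d-(d-1)x.$$

If $x=1$, then $|\Gamma|\le A$ and the cell is a ball. For a ball, the last assertion follows from Theorem 3.3. We may thus assume $x<1$. Inequality (5.2) reads

$$W(\Omega_i)\ge W_B\big(L_p/(\rho x)\big).$$

For $d=2$, we have $\rho x\le x(2-x)<1$, which proves case 1.

For $d=3$, we have $\rho x\le x(3-2x)\le9/8$, which proves the last assertion. If $x<1/2$, then $\rho x<1$, and case 2 follows. If $1/2\le x<1$, then

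$$\rho^2-1\le4(1-x)(2-x)\le6(1-x).$$

Now (5.1) gives

$$
\frac1{W(\Omega_i)}-\frac1{W_B(L_p)}\le(\rho^2-1)Z_e-\frac{1-x}{\tau L_pA}\le\frac{1-x}{\tau L_pA}\big(6\tau L_pAZ_e-1\big).
$$

By (2.3), $\tau L_pAZ_e<L_pR/\kappa_e\le1/6$, so the right-hand side is negative. ∎

**Remark 5.5.** Suppose that the cell is convex and $C^{1,1}$, and that the sum of its principal curvatures is at most $|\Gamma|/V$. Then $H=|\Gamma|$ by [2], and (5.2) gives $W(\Omega_i)\ge W_B(L_p/\Psi)$ in every dimension and for all parameters. This class contains a $C^2$ neighbourhood of the ball. Here the sphericity enters with the opposite power to that in Theorem 3.3.

## 6. Time course and parameter ranges

### 6.1. The time-continuous problem

Let $\mathcal W(T)$ be the uptake at time $T$ for (1.1). Write $W_\tau$ for the uptake in one step of length $\tau$.

**Proposition 6.1.** *For every cell, all material parameters and all $\tau,T>0$,*

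$$
W_\tau=\frac1\tau\int_0^\infty e^{-t/\tau}\,\mathcal W(t)\,dt,\qquad W_T\le\mathcal W(T)\le\tfrac43W_T .
$$

*Proof.* The form $D$ is closed and nonnegative on $L^2$ with the equivalent inner product $(S\cdot,\cdot)$. Let $\mathcal G$ be the associated self-adjoint operator, and let $\pi$ be the spectral measure of $\chi$.

The function $u=\chi-p$ equals $e^{-T\mathcal G}\chi$ for (1.1), and $(1+\tau\mathcal G)^{-1}\chi$ for (2.1). Hence

$$\mathcal W(T)=\int(1-e^{-Tz})\,d\pi(z),\qquad W_\tau=\int\frac{\tau z}{1+\tau z}\,d\pi(z).$$

The first claim follows from Fubini's theorem. The second follows from

$$\frac z{1+z}\le1-e^{-z}\le\frac43\,\frac z{1+z}\qquad(z\ge0).$$

The left inequality is $e^z\ge1+z$. The right one is $(1+z)e^{-z}\ge1-z/3$, which is clear for $z\ge3$. On $[0,3)$, the logarithm of the ratio of its two sides vanishes at $0$ and has derivative $(z-1)^2/((1+z)(3-z))\ge0$. ∎

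Thus every lower bound above, evaluated at $\tau=T$, also bounds the uptake at time $T$. For $\mu_i=\mu_e$, every cell has at each time taken up at least three quarters as much water as the ball with permeability $\Psi L_p$.

### 6.2. Brain tissue

The quantity $L_pR/\kappa_e$ is the coupling number $Cp$ of [9], with $R$ as the length scale. For cellular swelling, [9] reports $Cp\in[10^{-8},10^{-2}]$ at a length of $20\,\mu$m. The condition in Theorem 5.4 therefore holds throughout this range for cells with $R\le20\,\mu$m. It places no restriction on the time step or on the intracellular conductivity.

For a nonconvex cell in $\mathbb R^3$ with $\gamma>0$, (5.1) and (2.3) give $W(\Omega_i)\ge W_B(L_p)$ whenever

$$\frac{L_pR}{\kappa_e}\,(\rho^2-1)\le1-\frac AH .$$

The quantities $\rho$ and $A/H$ depend only on the geometry.

## 7. Conclusion

For a uniform osmotic load in an unbounded medium, volume and membrane area give an explicit lower bound on the water uptake of a poroelastic cell. For equal shear moduli, the bound determines the least possible uptake exactly at odd area ratios, and within a factor $4/3$ at all others. Wrapped cells show that additional membrane can slow swelling without limit. Convexity restores the optimality of the ball in the plane, and in space over the parameter range reported for brain cells.

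Three questions remain open. We do not know whether the restriction on $L_pR/\kappa_e$ can be removed for convex cells in three dimensions. We also do not know whether the factor $3/4$ in the fixed-time comparison can be removed. Finally, our bounds hold for unequal shear moduli, but we have not determined the optimal bound in that case.
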